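\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}

\title{Instance-Optimal Distribution Estimation in Sup Norm\\ over Every VC Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully empirical bound certifies, from the sample alone, the accuracy of an estimated distribution. We determine how far such bounds can be improved at an individual distribution when the error is measured uniformly over a class of sets of VC dimension $d$. At confidence $1-\delta$, one simple band around the empirical measure is within a factor of order $(1+d/\log(1/\delta))^{1/4}$ of the narrowest valid band, up to a remainder $d\log n/n$. This holds at every distribution, against competitors that use any estimator and are tailored to that distribution. The factor is sharp for every class. For fixed $d$ we also find the optimal order of the remainder, which is $\log\log n\cdot\log\log\log n/n$. The lower bounds apply as well to goodness-of-fit testing of an arbitrary null.
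\end{abstract}

\section{Introduction}

Let $\hat P$ be the empirical measure of $n$ independent draws from an unknown distribution $P$. Given a class of events $\F$, its error is
\[
\|\hat P-P\|\;=\;\sup_{A\in\F}|\hat P(A)-P(A)|.
\]
Singletons give the $\ell_\infty$ loss, orthants give the multivariate Kolmogorov--Smirnov distance, and all subsets of an alphabet give total variation. The error can be far below its worst-case value, so one wants bounds that adapt to $P$ and can be computed from the data.

For the $\ell_\infty$ loss this program was pursued by \citet{KP} and \citet{CKL}. The latter describe the risk of $\hat P$ at each $P$ by a sub-Gaussian and a Poissonian functional, and give a fully empirical bound. The lower bounds in these works either concern $\hat P$ alone or hold at an adversarially chosen $P$. \citet{KP} conjectured that their pointwise lower bound extends to all estimators. A constant estimator has zero error at one distribution, so some restriction is needed. The natural one is that the estimator must certify its own error. This leads to our question: \emph{at a given $P$, how much smaller than the error of $\hat P$ can a valid certificate be?}

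The answer depends on $\F$. For singletons and a fixed confidence level, the testing bounds of \citet{KCG} leave room for only a constant factor. For total variation on $d$ symbols, uniformity testing \citep{Pan} gains a factor $d^{1/4}$. Both results use the explicit form of the norm. For a general class, the risk of $\hat P$ accumulates over many scales and can exceed the largest standard deviation by an unbounded factor, even when $d=1$. We show that total variation is nevertheless the extreme case.

\paragraph{Contributions (informal).}
\begin{itemize}
\item \textbf{Instance optimality.} For every VC class and every distribution, no valid band improves on the empirical one by more than a factor of order $(1+d/\log(1/\delta))^{1/4}$, up to a lower-order term.
\item \textbf{A characterization by VC dimension.} Every class attains this factor at some distribution. The empirical band is thus instance-optimal up to a constant exactly when $\F$ is a VC class.
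\item \textbf{The Poissonian regime.} For fixed $d$, the lower-order term can be reduced to $\log\log n\cdot\log\log\log n/n$, and in general no further.
\end{itemize}

\section{Main Results}

\paragraph{Setting.}
Let $\X$ be a measurable space with measurable singletons. Let $\F$ be a countable class of measurable sets that contains a set other than $\emptyset$ and $\X$, and let $d\ge1$ be its VC dimension. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. Throughout, $n\ge100$, $e^{-n}\le\delta\le1/5$ and $L=\log(1/\delta)$. Define
\begin{gather*}
\Delta_n(P)=\E_P\|\hat P-P\|,\qquad v^*(P)=\sup_{A\in\F}P(A)(1-P(A)),\\
U_n(P,\delta)=\Delta_n(P)+\sqrt{\frac{v^*(P)L}{n}}+\frac Ln,\qquad
\kappa=\Big(1+\frac dL\Big)^{1/4}.
\end{gather*}

A \emph{band} is a pair of possibly randomized statistics, a center $\tilde P:\F\to\mathbb R$ and a radius $\tilde r\ge0$. It is \emph{valid} if $\Prob_Q(\|\tilde P-Q\|\le\tilde r)\ge1-\delta$ for every distribution $Q$. The \emph{optimal radius at $P$} is
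\[
\rho_n(P,\delta)=\inf\big\{r:\text{ some valid band has }\Prob_P(\tilde r\le r)\ge\tfrac12\big\}.
\]
The band in this infimum may depend on $P$. By Markov's inequality, every valid band has $\E_P\tilde r\ge\rho_n(P,\delta)/2$.

\subsection{A fully empirical band}

Let $\hat P'$ and $\hat P''$ be the empirical measures of two disjoint blocks of $\lfloor n/2\rfloor$ observations, and let $\hat v^*=v^*(\hat P)$. The following upper bound uses only standard tools.

\begin{theorem}[Fully empirical band]\label{thm:band}
There is an absolute constant $C$ such that the radius
\[
\hat r=C\Big(\|\hat P'-\hat P''\|+\sqrt{\frac{\hat v^*L}{n}}+\frac Ln\Big)
\]
has the following property. For every $\F$ and $P$, with probability at least $1-\delta$,
\[
\|\hat P-P\|\le\hat r\qquad\text{and}\qquad \hat r\asymp U_n(P,\delta).
\]
In particular, $\rho_n(P,\delta)\lesssim U_n(P,\delta)$.
\end{theorem}

\subsection{Instance optimality and the exact factor}

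Our main result is the converse.

\begin{theorem}[Instance optimality]\label{thm:main}
For every class of VC dimension $d<\infty$ and every $P$,
\[
U_n(P,\delta)\;\lesssim\;\Big(1+\frac{d}{\log(1/\delta)}\Big)^{1/4}\rho_n(P,\delta)+\frac{d\log n}{n}.
\]
\end{theorem}

\begin{theorem}[The factor is sharp for every class]\label{thm:factor}
For every class of VC dimension $d$ and every $\delta\le1/5$,
\[
\sup_P\ \limsup_{n\to\infty}\ \frac{U_n(P,\delta)}{\rho_n(P,\delta)}\;\asymp\;\Big(1+\frac{d}{\log(1/\delta)}\Big)^{1/4}.
\]
If $d=\infty$, the left side is infinite.
\end{theorem}

\paragraph{Remark.}
Once $\delta\le e^{-d}$, the factor is an absolute constant. For orthants or halfspaces in $\mathbb R^k$ and fixed $\delta$, it has order $k^{1/4}$. No assumption is made on $P$.

\paragraph{Remark.}
Suppose a test distinguishes $P$ from $\{Q:\|Q-P\|>\varepsilon\}$ with both errors at most $\delta$. Report the band $(P,\varepsilon)$ when it accepts and $(P,1)$ when it rejects. This band is valid, so
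\begin{equation}\label{eq:test}
\rho_n(P,\delta)\le\varepsilon .
\end{equation}
Theorem~\ref{thm:main} therefore also shows that the Kolmogorov--Smirnov test over any VC class is locally minimax at every null, with the same factor and remainder.

\subsection{The optimal remainder}

The remainder in Theorem~\ref{thm:main} is negligible for fixed $P$ with $v^*(P)>0$. For diffuse distributions it can conceal the contribution of rare counts, such as the term $M(p)/n\lesssim\log n/n$ of \citet{CKL}. The next result covers this regime. Put $\zeta_n=\log\log n\cdot\log\log\log n$.

\begin{theorem}[Optimal remainder]\label{thm:rem}
\textup{(a)} For every class of VC dimension $d<\infty$ and every $P$,
\[
U_n(P,\delta)\;\lesssim\;d\,\Big(\rho_n(P,\delta)+\frac{\zeta_n}{n}\Big).
\]
\textup{(b)} There is a class of VC dimension one with the following property. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for every fixed $\delta$ and all large $n$, some $P$ satisfies
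\[
\Delta_n(P)\ge c_\varepsilon\frac{\zeta_n}{n}\qquad\text{and}\qquad\rho_n(P,\delta)\le\varepsilon\,\Delta_n(P).
\]
\end{theorem}

\paragraph{Remark.}
By (b), a remainder $o(\zeta_n/n)$ is impossible whatever constant multiplies $\rho_n$. We do not know whether the factor $\kappa$ and a remainder $C(d)\zeta_n/n$ can be obtained together. The absolute constants have not been optimized.

\section{Related Work}

Distribution-dependent rates for $\hat P$ in $\ell_\infty$ are due to \citet{KP} and \citet{CKL}, building on the local Glivenko--Cantelli bounds of \citet{CK} and \citet{BV}. Theorem~\ref{thm:band} is a variance-sensitive form of the maximal discrepancy bound of \citet{BBL}; see also \citet{BBM}. The link between valid confidence sets and testing is classical \citep{Low,RV}.

The closest lower bound is that of \citet{KCG}. They find the local minimax testing radius for singletons at a fixed error level, with no remainder, by reducing to one homoskedastic block of symbols. For general classes a single scale does not suffice. Testing in total variation is treated by \citet{Pan}, \citet{VV} and \citet{DGPP}. \citet{BDF} study identity testing against a general class. They relate its sample complexity to Rademacher complexity and give worst-case lower bounds through VC dimension. Our results determine the largest ratio between estimation error and testing radius at a single distribution.

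Several ideas in the proofs are borrowed. Packing trees and greedy partitions come from the theory of majorizing measures \citep{Tal}. Testing lower bounds through the overlap of two random sets appear in \citet{ABDL}, and a truncated second moment for rare counts appears in \citet{KCG}. Reverse hypercontractivity was used for converse bounds by \citet{LHV}. Extracting a well-spread measure by an extremal argument is in the spirit of \citet{Aus} and \citet{ALWZ}. The main new steps are Lemma~\ref{lem:node}, which turns a bound on VC dimension into an exponential gain in concentration, and Lemma~\ref{lem:plant}, which hides perturbations at all scales at once.

\section{Proofs}

We drop the arguments of $\Delta_n$, $v^*$, $U_n$ and $\rho_n$. The letters $c,C$ denote absolute constants that may change from line to line. Numbered constants are fixed.

\subsection{Proof of Theorem \ref{thm:band}}

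Let $m=\lfloor n/2\rfloor$, $W=\|\hat P'-\hat P''\|$ and $b=\sqrt{v^*L/n}+L/n$. Jensen's inequality gives $\Delta_n\le\Delta_m\le3\Delta_n$ and $\Delta_m\le\E W\le2\Delta_m$. By the upper and lower tail forms of Talagrand's inequality \citep{Bou,KR}, each of $V=W$ and $V=\|\hat P-P\|$ satisfies
\[
|V-\E V|\le C\Big(\sqrt{(v^*+\E V)L/n}+L/n\Big)\le\tfrac12\E V+Cb
\]
with probability at least $1-\delta/2$. On both events, $\|\hat P-P\|\lesssim U_n$ and $W+b\asymp U_n$. Since $|\hat v^*-v^*|\le\|\hat P-P\|$, for every $\epsilon>0$ we also have
\[
\Big|\sqrt{\hat v^*L/n}-\sqrt{v^*L/n}\Big|\le\sqrt{CU_nL/n}\le\epsilon U_n+\frac{CL}{\epsilon n}.
\]
A small absolute $\epsilon$ gives $W+\sqrt{\hat v^*L/n}+L/n\asymp U_n$, which proves both claims. \qed

\subsection{Proof of Theorem \ref{thm:main}}

A narrow band at $P$ yields a good test of $P$. On the other hand, a large $\Delta_n$ yields a large packing tree in $\F$. We perturb $P$ along a random path of that tree so that the perturbations add up on the final set and the test cannot detect them.

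\subsubsection{Reductions}

Fix a valid band and $r$ with $\Prob_P(\tilde r\le r)\ge1/2$. Put
\[
R=8nr,\qquad \sigma=\sqrt{nv^*},\qquad\mu=nP,\qquad\hat\mu=n\hat P,\qquad Z=\hat\mu-\mu .
\]
Inner products and $\|\cdot\|_2$ refer to $L_2(\mu)$. Call $Q$ \emph{far} if $n\|Q-P\|>R$.

\begin{lemma}[From bands to tests]\label{lem:test}
We have $\sigma\sqrt L+L\lesssim R$. Moreover, there are $\psi:\X^n\to[0,1]$ and $\alpha\in(0,0.7]$ such that, with $x=1\vee\log(1/\alpha)$ and $\bar\alpha=\alpha\vee e^{-1}$,
\[
x\asymp L,\qquad\E_P\psi\le\alpha,\qquad\E_Q\psi\ge\bar\alpha+0.1\quad\text{for every far }Q.
\]
\end{lemma}

\begin{proof}
Let $f$ be the conditional probability, given the sample, of $\{\|\tilde P-P\|\le\tilde r\le r\}$. Validity gives $\E_Pf\ge0.3$, and $\E_Qf\le\delta$ whenever $\|Q-P\|>2r$. For such $Q$, data processing gives $n\kl PQ\ge\kl{0.3}{\delta}\gtrsim L$. Hence $n\kl PQ\le cL$ forces $\|Q-P\|\le2r$.

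Since $\F$ contains a nontrivial set, some point mass $H$ has $\|H-P\|\ge1/2$. For $Q=(1-s)P+sH$ with $s\le1/2$ we have $\kl PQ\le2s$. Taking $s=cL/n$ gives $L/n\lesssim r$, which proves the first claim if $v^*\le L/n$. Otherwise, choose $A$ with $v=P(A)(1-P(A))\ge v^*/2$. Let $dQ/dP=1+s(\one_A-P(A))$ with $s=c\sqrt{L/(nv)}\le1/2$. Then $\kl PQ\le s^2v$ and $Q(A)-P(A)=sv$, so $\sqrt{v^*L/n}\lesssim r$.

If $\delta\ge0.01$, take $\psi=1-f$ and $\alpha=0.7$. Otherwise, let $\bar f$ be the expectation of $f$ after each observation is independently kept with probability $1/4$ and redrawn from $P$ with probability $3/4$. Reverse hypercontractivity \citep{MOS} states that $\|\bar f\|_{L_q(P^n)}\ge\|f\|_{L_p(P^n)}$ for $q<p<1$, provided the probability of keeping an observation is at most $(1-p)/(1-q)$. With $p=1/2$ and $q=-1$ this gives $\E_P[1/\bar f]\le0.3^{-2}$. So $\psi=\one\{\bar f<2\delta\}$ has $\E_P\psi\le\alpha:=23\delta<e^{-1}$. For far $Q$ we have $\E_Q\bar f=\E_{(Q+3P)/4}f\le\delta$, and therefore $\E_Q\psi\ge1/2\ge e^{-1}+0.1$.
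\end{proof}

Call a random distribution $Q$ \emph{hidden} if $\E[\E_Q\psi]\le\bar\alpha+0.05$. By Lemma~\ref{lem:test},
\begin{equation}\label{eq:hidden}
\text{a hidden }Q\text{ is far with probability less than }0.96 .
\end{equation}

By monotone convergence, it suffices to bound $\E\max|Z(A)|$ over finite subclasses. Split such a subclass according to whether $P(A)\le1/2$, and complement the sets in the second part. This leaves a finite class $\F_0$ of VC dimension at most $d$ in which every set satisfies
\[
P(A)\le2v^*\qquad\text{and}\qquad|Q(A)-P(A)|\le\|Q-P\|\ \text{ for all }Q.
\]
Under the distance $D(A,B)=\sqrt{\mu(A\sd B)}$, the diameter of $\F_0$ is at most $2\sigma$.

A \emph{packing tree} in a finite pseudometric space is a finite rooted tree whose nodes are labeled by points, and whose internal nodes $u$ have scales $a_u>0$, such that:
\begin{itemize}
\item the labels of distinct children of $u$ are at a distance in $[a_u,16a_u]$;
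\item the labels of all descendants of a child of $u$ are within $a_u/8$ of that child's label;
\item every internal child of $u$ has scale $a_u/64$.
\end{itemize}
Let $h_u$ be the logarithm of the number of children of $u$. A \emph{path} runs from the root to a leaf. For $p\in\{1/2,1\}$, define
\[
\tau_p=\sup_{\text{trees}}\ \min_{\text{paths}}\ \sum_{u\text{ internal on the path}}a_uh_u^{\,p}.
\]

\subsubsection{A single node}

Put $\omega(h)=e^{-h/(20d)}$, and let $C_0$ be a sufficiently large constant.

\begin{lemma}[A concentrated measure on a packing]\label{lem:node}
Let $A_1,\dots,A_N\in\F_0$ have pairwise $D$-distances in $[a,16a]$, and let $h=\log N\ge C_0$. There are a random index $I$ and a set $S$ such that $Y=(\one_{A_I}-\E\one_{A_I})\one_S$ satisfies $|Y|\le1$, $\|Y\|_2\le16a$, and
\begin{gather}
\Prob\big(\|Y\|_2^2<a^2/8\big)\le e^{-h/8},\label{eq:norm}\\
\log\E e^{\ip fY}\lesssim\frac{a^2}{h}\,\omega(h)\,\|f\|_2^2\qquad\text{whenever }|f|\le\frac{h}{2048a^2}.\label{eq:mgf}
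\end{gather}
In particular, $\E\ip fY^2\lesssim(a^2/h)\,\omega(h)\|f\|_2^2$ for every bounded $f$.
\end{lemma}

\begin{proof}
Let $B_i=A_i\sd A_1$ and $\beta=h/(512a^2)$, so that $\beta\mu(B_i)\le h/2$. Set $\ell=1$ if $h<C_0d$, and $\ell=h/(4d)$ otherwise. Let $G(y)=\frac{\ell}{\ell+1}y^{1+1/\ell}$ for $y\ge0$. For a probability vector $\nu$ on $[N]$, write $m_\nu=\sum_i\nu_i\one_{B_i}$. Let the law $\nu$ of $I$ maximize
\[
\Psi(\nu)=\sum_i\nu_i\log\frac1{\nu_i}+\beta\int G(m_\nu)\,d\mu .
\]
Put $m=m_\nu$ and $z=G'(m)=m^{1/\ell}$. Take $S=\X$ if $h<C_0d$, and $S=\{z\le1/2\}$ otherwise. The bounds $|Y|\le1$ and $\|Y\|_2\le16a$ follow by convexity.

Since $G'$ is bounded on $[0,1]$, the maximizer has full support. Stationarity gives
\begin{equation}\label{eq:kkt}
\nu_i\propto\exp\big(\beta\ip z{\one_{B_i}}\big).
\end{equation}
The exponents lie in $[0,h/2]$, so $\max_i\nu_i\le e^{-h/2}$.

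\emph{The norm.} We split the indices into at most $e^{3h/8}$ groups, within which $\mu((A_i\sd A_j)\setminus S)\le a^2/2$. If $S=\X$, one group suffices. Otherwise $\mu(S^c)\le2^\ell\cdot256a^2$, and Lemma~\ref{lem:haussler} gives at most $(C2^\ell)^d\le e^{3h/8}$ groups, because $h\ge C_0d$. The values of $Y$ at two indices of one group are at squared distance at least $a^2/2$. So each group contains at most one index with $\|Y\|_2^2<a^2/8$. This proves \eqref{eq:norm}.

\emph{The exponential moment.} Let $\nu'$ be any probability vector and $m'=m_{\nu'}$. By \eqref{eq:kkt},
\[
\kl{\nu'}{\nu}=\Psi(\nu)-\Psi(\nu')+\beta\int\big[G(m')-G(m)-z(m'-m)\big]d\mu ,
\]
and $\Psi(\nu)-\Psi(\nu')\ge0$. The convex conjugate of $G$ is $G^*(w)=w_+^{\ell+1}/(\ell+1)$, and $(G^*)'(z)=m$. Let $\phi$ vanish outside $S$, with $|\phi|\le1/4$. The Gibbs variational formula and Taylor's theorem give
\begin{align*}
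\log\E e^{\beta\ip\phi{\one_{B_I}-m}}
&=\max_{\nu'}\big\{\beta\ip\phi{m'-m}-\kl{\nu'}{\nu}\big\}\\
&\le\beta\int\big[G^*(z+\phi)-G^*(z)-\phi m\big]d\mu
\;\le\;\frac\beta2\int\ell\,(z+|\phi|)^{\ell-1}\phi^2\,d\mu .
\end{align*}
If $h<C_0d$, the coefficient of $\phi^2$ in the last integral is $1\lesssim\omega(h)$. Otherwise, on $S$ it is at most $\ell(3/4)^{\ell-1}\lesssim e^{-\ell/5}=\omega(h)$. The choice $\phi=(1-2\cdot\one_{A_1})\one_Sf/\beta$ proves \eqref{eq:mgf}. The variance bound follows by scaling $f$ to zero, since $\E Y=0$.
\end{proof}

\subsubsection{Hiding a path}

\begin{lemma}[Perturbation along a tree]\label{lem:plant}
There is a constant $c_1>0$ with the following property. In a packing tree in $(\F_0,D)$, mark some internal nodes. Fix $t\in(0,c_1]$ and put $b_u=t\sqrt{h_u}/a_u$. Suppose that on every path the successive marked nodes $u_1,u_2,\dots$ satisfy
\[
h_{u_i}\ge2^{i-1}C_0,\qquad t^4h_{u_i}\omega(h_{u_i})\le c_14^{-i}x,\qquad
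\sum_ib_{u_i}\le\frac14,\qquad\sum_it^2\omega(h_{u_i})\le1 .
\]
Then $W:=\min_{\textup{paths}}\sum_it\,a_{u_i}\sqrt{h_{u_i}}\lesssim R$.
\end{lemma}

\begin{proof}
Descend from the root. At an unmarked node take the first child. At a marked node $u$ draw a child by Lemma~\ref{lem:node}, obtaining $Y_u$, and set $g_u=b_u(Y_u-\int Y_u\,dP)$. Let $Q_i$ have $P$-density
\[
q_i=1+\sum_{j\le i}g_{u_j}\in[\tfrac12,\tfrac32].
\]
The sequence stays constant after the last marked node, and $Q$ denotes its final value.

\emph{$Q$ is hidden.} Condition on the path up to $u=u_i$, and let $g'$ be an independent copy of $g_u$. The likelihood ratio of the conditional mixture of $Q_i^n$ with respect to $Q_{i-1}^n$ has second moment
\[
\E\Big(1+\int\frac{g_ug'}{q_{i-1}}\,dP\Big)^n\le\E e^{\ip f{Y_u}},
\qquad f=b_u\Big(\frac{g'}{q_{i-1}}-\int\frac{g'}{q_{i-1}}\,dP\Big).
\]
Here $|f|\le8b_u^2=8t^2h_u/a_u^2$ and $\|f\|_2\le32b_u^2a_u$. For small $c_1$, \eqref{eq:mgf} applies given $g'$. The second moment is therefore at most $\exp(Ct^4h_u\omega(h_u))\le\exp(\eta4^{-i}x)$, where $\eta=Cc_1\le1$.

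Let $p_i=\E[\E_{Q_i}\psi]$. The Cauchy--Schwarz and Jensen inequalities give
\[
p_i\le\sqrt{p_{i-1}\exp(\eta4^{-i}x)}\qquad\text{and}\qquad
p_i\le p_{i-1}+\sqrt{\exp(\eta4^{-i}x)-1}.
\]
Let $i_0$ be the largest integer with $4^{-i_0}x\ge1$. If $\alpha\le e^{-1}$, then $p_0\le e^{-x}$, and the first inequality gives $p_i\le\exp(-4^{-i}x)$ by induction. If $\alpha>e^{-1}$, then $i_0=0$. In both cases $p_{i_0}\le\bar\alpha$. By the second inequality, the later steps add at most $\sum_{j\ge0}\sqrt{2\eta4^{-j}}$, which is below $0.05$ for small $c_1$.

\emph{The distance from $P$.} Let $A$ be the label of the final leaf. At a marked node $u$, let $A_u^+$ be the label of the chosen child, and let $\bar m_u$ be the conditional mean of its indicator. Then
\[
n(Q-P)(A)=\sum_ub_u\Big(\|Y_u\|_2^2+\ip{Y_u}{\one_A-\one_{A_u^+}}\Big)
+\sum_ub_u\ip{Y_u}{\bar m_u}-P(A)\sum_ub_u\ip{Y_u}{1}.
\]
By \eqref{eq:norm}, with probability at least $0.99$ every marked node on the path has $\|Y_u\|_2\ge a_u/\sqrt8$. Since $D(A,A_u^+)\le a_u/8$, the first sum is then at least $\sum_ub_ua_u^2/16\ge W/16$.

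The other two sums are martingales. We have $\|\bar m_u\|_2^2\le2\sigma^2$, $\|1\|_2^2=n$ and $\sum_ut^2\omega(h_u)\le1$. By Lemma~\ref{lem:node}, their variances are therefore $O(\sigma^2)$ and $O(n)$. Also $P(A)\sqrt n\le2v^*\sqrt n\le\sigma$. Chebyshev's inequality now shows that $n\|Q-P\|\ge W/16-C\sigma$ with probability at least $0.96$. By \eqref{eq:hidden}, $W\le16(R+C\sigma)\lesssim R$.
\end{proof}

\subsubsection{The sub-Gaussian scales}

Let $\lambda=C_2\kappa R$, where $C_2\ge400$ is a sufficiently large constant. In particular $\lambda\ge1$. Let $T\subseteq\F_0$ be a maximal subset with $\mu(A\sd B)\ge\lambda$ for all distinct $A,B\in T$.

\begin{proposition}\label{prop:gauss}
We have $\log|T|\le\lambda$ and $\E\max_{A\in T}|Z(A)|\lesssim\lambda$.
\end{proposition}

\begin{proof}
\emph{Step 1: one scale.} We claim that any $e^h$ sets of $\F_0$ with pairwise distances in $[a,16a]$, where $a\ge\sqrt\lambda/16$, satisfy
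\begin{equation}\label{eq:one}
a\sqrt h\;\lesssim\;\Big(1+\frac{h\wedge d}{x}\Big)^{1/4}R\;\lesssim\;\kappa R,
\end{equation}
with constants independent of $C_2$. For $0<h<C_0$ this follows from $a\le2\sigma\lesssim R$. For $h\ge C_0$, apply Lemma~\ref{lem:plant} to the tree with one internal node, taking
\[
t=t_0\wedge\frac{a}{4\sqrt h},\qquad t_0=c\Big(1+\frac{h\wedge d}{x}\Big)^{-1/4}.
\]
Its hypotheses hold for small $c$, because $h\omega(h)\lesssim h\wedge d$. We obtain $(t_0a\sqrt h)\wedge(a^2/4)\le CR$. For large $C_2$ we have $a^2/4>CR$, and \eqref{eq:one} follows.

\emph{Step 2: cardinality.} Let $a_j=2^j\sqrt\lambda$, and consider a subset of $T$ of diameter at most $4a_j$. By \eqref{eq:one}, a maximal $a_j$-separated subset of it has at most $\exp(C\kappa^2R^2/a_j^2)$ points. Assigning each set to a nearest such point gives pieces of diameter at most $2a_j=4a_{j-1}$. For $j=0$ the pieces are singletons. Iterating downward from a large $j$ gives $\log|T|\le C\kappa^2R^2/\lambda\le\lambda$.

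\emph{Step 3: all scales.} Take any packing tree in $(T,D)$. Nodes with one child contribute nothing to $\sum a_u\sqrt{h_u}$. The other nodes have $\sqrt\lambda/16\le a_u\le2\sigma$ and $h_u\le\lambda$. The scales decrease geometrically along each path.

On any path, the nodes with $h_u\le x$ contribute $O(\sigma\sqrt x)=O(R)$. The nodes with $2^kx<h_u\le2^{k+1}x$ contribute at most a constant times the first of them, which is $O(2^{k/4}R)$ by \eqref{eq:one}. Summing over $k$, the nodes with $h_u\le C_0d$ contribute $O(\kappa R)$ on every path.

Now proceed from the root, and mark $u$ if $h_u>C_0d$ and $h_u\ge2h_w$ for every marked ancestor $w$. An unmarked node with $h_u>C_0d$ has $h_u<2h_w$ for its last marked ancestor $w$. Such nodes therefore contribute at most a constant times what the marked nodes do. Take $t=c\,(1+d/x)^{-1/4}\asymp1/\kappa$. Since $h_{u_i}\ge2^{i-1}C_0d$,
\[
t^4h_{u_i}\omega(h_{u_i})\le c^4x\,\frac{h_{u_i}}{d}\,e^{-h_{u_i}/(20d)}\lesssim c^44^{-i}x,\qquad
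\sum_ib_{u_i}\le c\sqrt\lambda\sum_i\frac1{a_{u_i}}\lesssim c,
\]
and $\sum_it^2\omega(h_{u_i})\lesssim c^2$. For small $c$, Lemma~\ref{lem:plant} gives a path on which the marked nodes contribute $O(\kappa R)$. Thus $\tau_{1/2}(T,D)\lesssim\kappa R$. Lemma~\ref{lem:chain} completes the proof.
\end{proof}

Each $A\in\F_0$ has some $A_0\in T$ with $\mu(A\sd A_0)\le\lambda$, and then
\begin{equation}\label{eq:resid}
|Z(A)|\le|Z(A_0)|+\lambda+\hat\mu(A\sd A_0).
\end{equation}
Proposition~\ref{prop:gauss} and Lemma~\ref{lem:small} give $n\Delta_n\lesssim\kappa R+d\log n$. Lemma~\ref{lem:test} bounds the other two terms of $U_n$. Letting $r\downarrow\rho_n$ proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:factor}}

\textbf{Upper bound.} If $v^*>0$, then $\rho_n\gtrsim\sqrt{v^*/n}$ by Lemma~\ref{lem:test}, so the remainder in Theorem~\ref{thm:main} is $o(\rho_n)$. If $v^*=0$, then $U_n=L/n\lesssim\rho_n$.

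\textbf{Lower bound.} For $d=1$, use Theorem~\ref{thm:band}. Otherwise let $P$ be uniform on $k\ge2$ shattered points. Then $\|\hat P-P\|$ is the total variation distance, so $\Delta_n\gtrsim\sqrt{k/n}$ for large $n$. Since $v^*\ge2/9$, we get $U_n^2\gtrsim(k+L)/n$.

For any $Q$, the norm $\|Q-P\|$ is at most the total variation distance. That distance is unchanged when all points outside the support of $P$ are merged. Identity testing on $k+1$ symbols, at total variation distance $\varepsilon$ and with errors $\delta$, is possible with $O((\sqrt{kL}+L)/\varepsilon^2)$ samples \citep{DGPP}. By \eqref{eq:test}, $\rho_n^2\lesssim(\sqrt{kL}+L)/n$. Hence $U_n/\rho_n\gtrsim(1+k/L)^{1/4}$. Take $k=d$, or let $k\to\infty$ if $d=\infty$. \qed

\subsection{Proof of Theorem \ref{thm:rem}(a)}

Keep the notation of the proof of Theorem~\ref{thm:main}. Since $\lambda\lesssim dR$, we may assume $\lambda\le n/1000$, and only the last term of \eqref{eq:resid} needs a better bound.

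Fix $A_0\in T$. Let $T'\ni A_0$ be a maximal subset of $\{A\in\F_0:\mu(A\sd A_0)\le\lambda\}$ with $\mu(A\sd B)\ge1/n$ for distinct members. On $T'$ define
\[
\varrho(A,B)=\frac{1}{\log\big(2e^2\lambda/\mu(A\sd B)\big)},\qquad\varrho(A,A)=0 .
\]
The map $z\mapsto1/\log(1/z)$ is increasing and concave on $(0,e^{-2}]$. So $\varrho$ is a metric, of diameter at most $1/2$.

\begin{lemma}[The Poissonian scales]\label{lem:poisson}
$\tau_1(T',\varrho)\lesssim dR+d\zeta_n$.
\end{lemma}

\begin{proof}
Fix a packing tree. Nodes with at least two children have $c/\log n\le a_u\le1/2$. So each path has at most $J$ of them, where $2\le J\lesssim\log\log n$. Mark $u$ if
\[
y_u:=\lfloor a_uh_u/(16d)\rfloor\ge C_3\log J
\]
for a large constant $C_3$. On every path the unmarked nodes contribute $O(dJ\log J)=O(d\zeta_n)$ to $\sum a_uh_u$.

Put $k_0=400R\le\lambda$. It suffices to find a path whose marked nodes have $\sum y_u<8k_0$. Suppose there is none. Proceeding greedily from the root, we can then assign masses $k_u\in[0,y_u/8]$ to the marked nodes so that they sum to $k_0$ on every path. We will contradict \eqref{eq:hidden}.

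\emph{Construction.} At a marked node, drop the subscript $u$ and put
\[
\ell=1/a\ge2,\qquad\xi=2e^2\lambda e^{-\ell},\qquad\eta=e^{-h/(4d)}\le e^{-4\ell y}.
\]
The labels $A_i$ of the children satisfy $\mu(A_i\sd A_j)\ge\xi$. Let $S$ be the set of points that lie in at most an $\eta$ fraction of the sets $A_i\sd A_0$. Then $\mu(S^c)\le\lambda/\eta$. By Lemma~\ref{lem:haussler}, the children split into at most $(Ce^\ell/\eta)^d\le e^h/2$ groups, within which $\mu((A_i\sd A_j)\setminus S)\le\xi/2$.

Let $E_i=(A_i\sd A_0)\cap S$. Each group has at most one child with $\mu(E_i)<\xi/4$. Choose $I$ uniformly among the children with $\mu(E_i)\ge\xi/4$, and put $g=k\one_{E_I}/\mu(E_I)$. Then
\begin{equation}\label{eq:g}
\int g\,d\mu=k,\qquad0\le g\le e^\ell,\qquad\Prob(g(z)>0)\le2\eta\quad\text{for all }z\in\X .
\end{equation}

Descend the tree with these choices, taking the first child at unmarked nodes. Independently, draw $w$ uniformly from $[0,1]$. Start from $Q_0=P$, and at the $i$th marked node set
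\[
\tilde g=g\,(\one_{A_0^c}+w\one_{A_0}),\qquad s=\int\tilde g\,dP,\qquad Q_i=(1-s)Q_{i-1}+\tilde gP .
\]
All the $P$-densities are at least $1-k_0/n\ge1/2$. Let $Q$ be the final distribution.

\emph{$Q$ is hidden.} Condition on $w$ and on the path up to the $i$th marked node, and let $q$ be the density of $Q_{i-1}$. Given $I$, let $H\subseteq[n]$ contain each index independently with probability $s$. The likelihood ratio of the mixture of $Q_i^n$ with respect to $Q_{i-1}^n$ is
\[
\Lambda=\E_{I,H}\prod_{j\in H}\frac{\tilde g(X_j)}{s\,q(X_j)} .
\]
Let $\Lambda_0$ be the contribution of $|H|\le y$. Then $\E(\Lambda-\Lambda_0)=\Prob(|H|>y)\le(ek/y)^y\le e^{-y}$.

Take an independent copy $(I',H')$, and put $V=\ip{\tilde g}{\tilde g'/q}$. In $\E\Lambda_0^2$, each index of $H\cap H'$ contributes a factor $V/(nss')$, and every other index contributes $1$. Given $I$ and $I'$, the probability that $|H\cap H'|=j$ is at most $(nss')^j/j!$. By \eqref{eq:g}, $V\le2ke^\ell$ and $\E V\le2\eta\cdot2ke^\ell$. Hence
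\[
\E\Lambda_0^2\le1+\sum_{j=1}^y\frac{\E V^j}{j!}\le1+2\eta\,e^{\ell y+2k}\le1+2e^{-y}.
\]
It follows that $\E(\Lambda_0-1)^2\le4e^{-y}$, and so $\E|\Lambda-1|\le3e^{-y/2}$. Summing over at most $J$ steps gives $\E[\E_Q\psi]\le\alpha+3J^{1-C_3/2}\le\alpha+0.05$.

\emph{$Q$ is far.} Let $A$ be the label of the final leaf. At each marked node, $\mu(A\sd A_I)\le\xi e^{-7\ell}\le4e^{-14}\mu(E_I)$. Thus
\[
K_+=\sum_u\int_{A\setminus A_0}g_u\,d\mu\qquad\text{and}\qquad K_-=\sum_u\int_{A_0\setminus A}g_u\,d\mu
\]
satisfy $K_++K_-\ge0.9k_0$, and they are independent of $w$. The measure $Q$ is a combination of $P$ and the $\tilde g_uP$ with coefficients in $[1-k_0/n,1]$. Therefore $n(Q-P)(A)-n(Q-P)(A_0)$ differs from $K_+-wK_-$ by at most $(k_0/n)(\lambda+k_0)\le0.002k_0$.

If $K_-\le0.4k_0$, then $K_+-wK_-\ge0.1k_0$. Otherwise $|K_+-wK_-|\ge0.008k_0$ with probability at least $0.96$ over $w$. So $n\|Q-P\|\ge0.003k_0>R$ with probability at least $0.96$. This contradicts \eqref{eq:hidden}.
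\end{proof}

It remains to chain in the metric $\varrho$. Let $A\ne B$ in $T'$, $\ell=1/\varrho(A,B)$, $u\ge\lambda$ and $y=30u/\ell$. The binomial Chernoff bound gives
\begin{equation}\label{eq:tail}
\Prob\big(\hat\mu(A\sd B)>30u\,\varrho(A,B)\big)\le\Big(\frac{2e^3\lambda e^{-\ell}}{y}\Big)^y\le e^{-\ell y/2}=e^{-15u}.
\end{equation}
Let $T_k\subseteq T'$ be the sets of Lemma~\ref{lem:tree} for $p=1$, and let $k_1$ be the least integer with $2^{k_1}\ge\lambda$. For $\theta\ge1$, apply \eqref{eq:tail} with $u=\theta2^k$ to all pairs in $T_k\times T_{k+1}$, $k\ge k_1$. Apply it also with $u=\theta2^{k_1}$ to $\{A_0\}\times T_{k_1}$.

Since $|T|\le e^\lambda$, these bounds hold for all $A_0\in T$ at once with probability at least $1-Ce^{-\theta}$. Summing along the nearest points to $A$ in the sets $T_k$, we get for every $A\in T'$
\[
\hat\mu(A\sd A_0)\lesssim\theta\Big(\lambda+\sum_k2^k\varrho(A,T_k)\Big)\lesssim\theta\,(dR+d\zeta_n).
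\]
Every remaining set differs from a member of some $T'$ by $\mu$-measure at most $1/n$. By Lemma~\ref{lem:small}, this adds $O(d)$ in expectation. Integrating over $\theta$ and using \eqref{eq:resid} gives $n\Delta_n\lesssim dR+d\zeta_n$. We conclude as in Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:rem}(b)}

Let $\X$ be the set of finite strings over $\N$. For each string, put the set of its nonempty prefixes in $\F$. No two strings are shattered, so $d=1$.

\paragraph{Construction.}
Fix $\varepsilon\in(0,1)$ and a small $\gamma>0$ depending on $\varepsilon$. Set
\[
K=\lfloor\tfrac12\log\log n\rfloor,\qquad y=\lfloor\gamma\log K\rfloor,\qquad\ell_k=2^kK\quad(1\le k\le K).
\]
Take a subtree of depth $K$ in which each node at depth $k-1$ has $\lceil e^{2y\ell_k}\rceil$ children. It has at most $e^{5y\ell_k}=n^{o(1)}$ nodes at depth $k$. Let $P$ give mass $e^{-\ell_k}/n$ to each of them, and the remaining mass to the empty string. Then $nP(A)\le1$ for all $A\in\F$.

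With probability $1-o(1)$, a sample of size $n$ contains a sample of $\mathrm{Poisson}(n/2)$ size, whose counts are independent. We use this subsample for the lower bounds on counts.

\paragraph{The error of $\hat P$.}
A node at depth $k$ appears at least $y$ times in the subsample with probability at least $e^{-1}(e^{-\ell_k}/(2y))^y\ge e^{-3y\ell_k/2}$. A greedy descent through such nodes fails with probability at most $\sum_k\exp(-e^{y\ell_k/2})=o(1)$. Hence $n\Delta_n\ge Ky/2\gtrsim\gamma\zeta_n$ for large $n$.

\paragraph{A better test.}
Reject $P$ if a string outside its support appears, or if a nonempty string appears at least $6y$ times. Under $P$ this has probability at most $\sum_ke^{5y\ell_k-6y\ell_k}=o(1)$.

Suppose $n\|Q-P\|>3\varepsilon Ky$. For large $n$, some $A\in\F$ then has $nQ(A)>3\varepsilon Ky$. The test rejects with probability $1-o(1)$ if the $nQ$-mass outside the support of $P$ is at least $\varepsilon Ky$. The same holds if some nonempty string has $nQ$-mass at least $12y$.

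In the remaining case, $A$ contains at most $K$ support points, and at least $\varepsilon K/12$ of them have $nQ$-mass at least $\varepsilon y$. Each of these independently appears at least $6y$ times in the subsample with probability at least $e^{-y}(\varepsilon/12)^{6y}$. For small $\gamma$ this is at least $K^{-1/2}$, so the test again rejects with probability $1-o(1)$.

These estimates are uniform in $Q$. By \eqref{eq:test}, $\rho_n\le3\varepsilon Ky/n\le6\varepsilon\Delta_n$ for large $n$. Rescaling $\varepsilon$ completes the proof. \qed

\appendix
\section{Auxiliary Lemmas}

The following facts are standard. We give them in the forms used above.

\begin{lemma}[\citealp{Hau}]\label{lem:haussler}
For every measurable set $W$ and $\epsilon>0$, a class of VC dimension at most $d$ can be split into at most $(C(1+\mu(W)/\epsilon))^d$ groups, within which $\mu((A\sd B)\cap W)\le\epsilon$.
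\end{lemma}

\begin{lemma}[Trees control chaining]\label{lem:tree}
Let $(T,\varrho)$ be a finite metric space and $p\in\{1/2,1\}$. There are sets $T_k\subseteq T$ with $|T_0|=1$ and $|T_k|\le e^{2^k}$ such that
\[
\max_{t\in T}\sum_{k\ge0}2^{kp}\varrho(t,T_k)\lesssim\tau_p(T,\varrho)+\operatorname{diam}T .
\]
\end{lemma}

\begin{proof}
We use Talagrand's greedy partition. Assume $|T|\ge2$ and let $\epsilon_j=8^{-j}\operatorname{diam}T$. For $H\subseteq T$, define $F_j(H)$ like $\tau_p$, using trees labeled in $H$ whose root is a leaf or has scale $\epsilon_{j+1}$.

The only cell of level $0$ is $T$. Split a cell $H$ of level $j$ as follows. Put $H_1=H$, and choose $t_i\in H_i$ to maximize $F_{j+2}(H_i\cap B(t_i,\epsilon_{j+2}))$, where $B$ denotes a closed ball. The $i$th subcell is $H_i\cap B(t_i,\epsilon_{j+1})$, and $H_{i+1}$ is what remains. Cells of level $j$ have diameter at most $2\epsilon_j$.

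Fix $t$. Let $H^j$ be its cell of level $j$, and let $i_j$ be the index of $H^{j+1}$ within $H^j$. The centers $t_1,\dots,t_{i_j}$ have pairwise distances in $[\epsilon_{j+1},16\epsilon_{j+1}]$. The cell $H^{j+2}$ lies in a ball of radius $\epsilon_{j+2}$ centered in $H^{j+1}$, and $H^{j+1}\subseteq H_i$ for $i\le i_j$. So each of the first $i_j$ maxima is at least $F_{j+2}(H^{j+2})$. Joining the corresponding trees under a new root, with their own roots relabeled $t_i$, gives
\[
F_j(H^j)\ge\epsilon_{j+1}(\log i_j)^p+F_{j+2}(H^{j+2}).
\]
Hence $\sum_j\epsilon_{j+1}(\log i_j)^p\le2\tau_p$.

Give $H^j$ the length $l_j=\sum_{m<j}\log(4i_m^2)$. The sum of $e^{-\text{length}}$ over all cells is at most $2$. Let $T_k$ contain one point from each cell of length at most $2^k-1$. Then $|T_0|=1$ and $|T_k|\le e^{2^k}$. If $l_j\le2^k-1<l_{j+1}$, then $\varrho(t,T_k)\le2\epsilon_j$. By subadditivity of $y\mapsto y^p$,
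\[
\sum_k2^{kp}\varrho(t,T_k)\lesssim\sum_j\epsilon_j(1+l_{j+1})^p\lesssim\sum_j\epsilon_j\big(1+(\log i_j)^p\big).\qedhere
\]
\end{proof}

\begin{lemma}[Bernstein chaining]\label{lem:chain}
For $T\subseteq\F_0$, we have $\E\max_{A\in T}|Z(A)|\lesssim\tau_{1/2}(T,D)+\sigma+\log|T|$.
\end{lemma}

\begin{proof}
Bernstein's inequality and generic chaining with two distances \citep[Section~4.5]{Tal} give
\[
\E\max_{A,B\in T}|Z(A)-Z(B)|\lesssim\gamma_2(T,D)+\gamma_1(T,D_\infty),
\]
where $D_\infty\le1$ is the uniform distance between indicators. The second term is $O(\log|T|)$. The first is at most a constant times $\max_A\sum_k2^{k/2}D(A,T_k)$ for any sets $T_k$ as in Lemma~\ref{lem:tree}. Finally, $\operatorname{diam}T\le2\sigma$ and $\E|Z(B)|\le\sigma$ for each $B$.
\end{proof}

\begin{lemma}[Counts in small sets]\label{lem:small}
Let $M_\epsilon=\max\{\hat\mu(A\sd B):A,B\in\F_0,\ \mu(A\sd B)\le\epsilon\}$. Then $\E M_\epsilon\lesssim\epsilon+d\log n$ and $\E M_{1/n}\lesssim d$.
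\end{lemma}

\begin{proof}
Fix integers $s\ge2$ and $y\ge1$, and extend the sample to $sn$ points. If $M_\epsilon\ge y$, then with conditional probability at least $1/2$ a maximizing set contains at most $2s\epsilon$ of the new points. By Sauer's lemma, the sets $A\sd B$ have at most $(sn+1)^{2d}$ traces on the extended sample. Fix $y$ points of a trace. Under a random permutation, all but at most $2s\epsilon$ of them fall in the first $n$ positions with probability at most $2^ys^{2s\epsilon-y}$. Thus
\[
\Prob(M_\epsilon\ge y)\le2(sn+1)^{2d}\,2^ys^{2s\epsilon-y}.
\]
Take $s=4$ for the first claim and $s=n$ for the second.
\end{proof}

\end{document}
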